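# CHARACTERIZING OPTIMALITY IN NONCONVEX OPTIMIZATION BY CONTINUOUS MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For programs that are convex in $x$ when $\theta$ is fixed, global optimality can be described by a saddle point whose multiplier is a function of $\theta$. Under a level-boundedness condition in $x$, we determine exactly when this function can be chosen continuous. Lower semicontinuity of the feasible set mapping is not assumed. The criterion holds, with the ordinary Lagrangian, for almost every right-hand side at which an optimal solution exists. Without level-boundedness, almost every such right-hand side still has a multiplier function that is continuous at the optimal parameters. For analytic programs with a bounded feasible set and finitely many, suitably nondegenerate, optimal solutions, a polynomial in $\theta$ serves as the multiplier on any prescribed compact set.

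**AMS Subject Classification:** 90 C 26, 90 C 31, 90 C 46

**Key words and phrases:** partly convex program, saddle point, multiplier function, continuous selection, optimal value function

## 1. INTRODUCTION

We study the program

$$(P)\qquad \operatorname{Min}\ f^0(z)\quad\text{s.t.}\quad f^i(z)\le 0,\quad i\in\mathcal P=\{1,\dots,m\},$$

where $z=(x,\theta)\in R^n\times R^p$. Throughout, all functions are real-valued, continuous in $z$ and convex in $x$. Fixing $\theta$ gives a convex program $(P,\theta)$ with feasible set $F(\theta)$. We put $\mathcal F=\{\theta:F(\theta)\neq\varnothing\}$, and we denote by $\mathcal P^=(\theta)$ the set of constraints that vanish identically on $F(\theta)$.

Zlobec [13, Theorem 2.2] characterized global optimality of $z^*=(x^*,\theta^*)$ by a saddle point with a multiplier function $\tilde u(\theta)$. His theorem assumes that $F$ is lower semicontinuous at $\theta^*$. It keeps the constraints in $\mathcal P^=(\theta^*)$ outside the Lagrangian, and it asserts no regularity of $\tilde u$. Two examples show that lower semicontinuity does not decide whether multipliers exist.

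**1.1. EXAMPLE.**
$$\operatorname{Min}\ x+\theta^2\quad\text{s.t.}\quad x^2-\theta^4\le0 .$$
The mapping $F(\theta)=[-\theta^2,\theta^2]$ is continuous, $z^*=(-1,1)$ is optimal, and $\mathcal P^=(1)=\varnothing$. At $\theta=0$ the saddle-point condition requires $x+\tilde u(0)x^2\ge0$ for all $x$, which is impossible.

Thus the necessity part of [13, Theorem 2.2] needs a further hypothesis. Its proof uses the inclusion $\mathcal P^=(\theta)\subset\mathcal P^=(\theta^*)$, which lower semicontinuity guarantees only near $\theta^*$. Zlobec's later work is based on "cooperation" of this kind [14]; see also [15].

**1.2. EXAMPLE.**
$$\operatorname{Min}\ (x-1)^2+\theta+\theta^4\quad\text{s.t.}\quad -\theta x\le0 .$$
Here $F$ is not lower semicontinuous at $0$. Yet for $u=1/(1+\theta+\theta^2)\in(0,4/3]$,
$$\min_x\{(x-1)^2+\theta+\theta^4-u\theta x\}=\theta^2\big[(\theta+u/2)^2+u-u^2/2\big]\ge0 .$$
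So a continuous multiplier function proves that $(1,0)$ is globally optimal. No constant multiplier does.

We prove three results, none of which assumes lower semicontinuity or cooperation.

* Under a level-boundedness condition (B), Theorem 2.2 gives a necessary and sufficient condition for the saddle-point characterization to hold with a *continuous* multiplier function.
* For every program of the class considered in [13], and almost every right-hand side at which the minimum is attained, the characterization holds with the *ordinary* Lagrangian and unrestricted $x$. The multiplier is continuous at the optimal parameters, and everywhere under (B) (Theorem 3.1).
* For smooth programs with a bounded feasible set, nondegeneracy conditions give a smooth multiplier on compact sets. It can be chosen *polynomial* if the data are analytic and there are finitely many optimal solutions (Theorem 5.2). No second-order condition in $\theta$ is needed.

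The closest earlier work on continuity is by Semple and Zlobec [10]. They showed that the optimal multipliers of $(P,\theta)$ can be discontinuous on regions of stability, and gave conditions for their continuity. Our multipliers need only certify the optimal value of (P), and the proofs exploit this freedom.

Polynomial multipliers in $\theta$ alone are known for *strict* inequalities, hence for bounds below the optimal value. See Bliman [2] for parameter-dependent matrix inequalities and Wang [12, Theorem 3.7] for polynomial programs affine in $x$. Nie [8] reaches the optimal value of polynomial programs under linear independence, strict complementarity and second-order sufficiency, with multipliers that depend on all variables. The certificates in [8, 12] are sums of squares, which we do not claim for ours.

We borrow the classical link between multipliers and value functions [9], and Clarke's use of monotonicity to obtain calmness for almost all perturbations [4]. Our reduction to optimal parameters parallels the localization principle for augmented Lagrangians [5].

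## 2. A CHARACTERIZATION OF OPTIMALITY

Assume that (P) has an optimal solution. Let $f^*$ be the optimal value and $\Theta^*$ the set of *optimal parameters*, that is, the $\theta$-components of optimal solutions.

Fix a set $K\subset\mathcal P$ of constraints to be kept outside the Lagrangian. Put $I=\mathcal P\setminus K$, $g=(f^i)_{i\in I}$ and
$$F_K(\theta)=\{x:f^i(x,\theta)\le0,\ i\in K\},\qquad L(z,u)=f^0(z)+u^Tg(z).$$
Fix also a set $\Theta\supset\mathcal F$ on which $F_K(\theta)\ne\varnothing$. The setting of [13] is $K=\mathcal P^=(\theta^*)$, $\Theta=\mathcal F$. The choice $K=\varnothing$ gives the ordinary Lagrangian and allows $\Theta=R^p$.

For a feasible $z^*$ and $\tilde u:\Theta\to R^I_+$, the saddle-point condition is

$$L(z^*,u)\le L(z^*,\tilde u(\theta^*))\le L(x,\theta,\tilde u(\theta))\tag{2.1}$$

for all $u\in R^I_+$, $\theta\in\Theta$ and $x\in F_K(\theta)$. Define the closed convex sets
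$$U(\theta)=\{u\in R^I_+:L(x,\theta,u)\ge f^*\ \text{for all }x\in F_K(\theta)\}.$$
A selection of $U$ on $\Theta$ will be called a *multiplier function*.

Condition (2.1) holds exactly when $z^*$ is optimal and $\tilde u$ is a multiplier function. Indeed, taking $u=0$ in (2.1) shows that the middle term equals $f^0(z^*)$. Since $L(z,u)\le f^0(z)$ at feasible points, $z^*$ is optimal, and hence $\tilde u(\theta)\in U(\theta)$. Conversely, these two properties force the middle term to equal $f^*$, and (2.1) follows.

The perturbed value
$$v(y,\theta)=\inf\{f^0(x,\theta):x\in F_K(\theta),\ g(x,\theta)\le y\}$$
is convex and nonincreasing in $y\in R^I$, and not identically $+\infty$ in $y$. For $u\in R^I$,

$$u\in U(\theta)\iff v(y,\theta)\ge f^*-u^Ty\ \text{ for all }y.\tag{2.2}$$

To see the implication from right to left, let $y_i\to+\infty$ to obtain $u_i\ge0$, and then take $y=g(x,\theta)$.

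**2.1. DEFINITION.** A vector $\lambda\in R^I$ is a *stable multiplier* at $\theta^\circ\in\Theta^*$ if, for every $\varepsilon>0$,

$$v(y,\theta)\ge f^*-\lambda^Ty-\varepsilon|y|\tag{2.3}$$

for all $(y,\theta)$ in some neighbourhood of $(0,\theta^\circ)$ in $R^I\times\Theta$. Here $|\cdot|$ is the Euclidean norm.

The level-boundedness condition is:

**(B)** For every $\theta\in\Theta$, the function $\max_{0\le i\le m}f^i(\cdot,\theta)$ has bounded lower level sets.

At a point $\theta\in\mathcal F$ this says that $(P,\theta)$ has a nonempty bounded set of optimal solutions. No uniformity in $\theta$ is required.

**2.2. THEOREM.** *Assume that (P) has an optimal solution and that (B) holds. The following are equivalent.*

(i) *There is a continuous $\lambda:\Theta^*\to R^I$ such that $\lambda(\theta)$ is a stable multiplier at every $\theta\in\Theta^*$.*

(ii) *A feasible point $z^*$ is globally optimal if, and only if, (2.1) holds for some continuous $\tilde u:\Theta\to R^I_+$.*

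*The functions in (i) are exactly the restrictions to $\Theta^*$ of continuous multiplier functions. Whether or not (i) holds, $\Theta^*$ is closed in $\Theta$ and $U$ has a continuous selection on $\Theta\setminus\Theta^*$.*

The proof uses three lemmas. The first does not need (B).

**2.3. LEMMA.** *Let $\theta\in\Theta$, $\lambda\in R^I$ and $\varepsilon\ge0$. Then $U(\theta)$ contains a point $u$ with $|u-\lambda|\le\varepsilon$ if, and only if, (2.3) holds for all $y\in R^I$.*

*Proof.* Necessity follows from (2.2). Conversely, let (2.3) hold for all $y$. Then $v(\cdot,\theta)$ is a proper convex function lying above a finite concave function. Fenchel's theorem [9, Theorem 31.1] gives an affine function between them:
$$v(y,\theta)\ge\alpha-u^Ty\ge f^*-\lambda^Ty-\varepsilon|y|\quad\text{for all }y.$$
The second inequality yields $\alpha\ge f^*$ and $|u-\lambda|\le\varepsilon$. The first then yields $u\in U(\theta)$, by (2.2). ∎

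**2.4. LEMMA.** *Assume (B), and let $\theta_k\to\theta^\circ$ in $\Theta$. If the numbers $f^i(x_k,\theta_k)$, $0\le i\le m$, are bounded above, then $\{x_k\}$ is bounded.*

*Proof.* Let $\Phi=\max_{0\le i\le m}f^i$. Choose $c>\Phi(0,\theta^\circ)$ with $\Phi(x_k,\theta_k)\le c$ for all $k$. By (B), $\Phi(\cdot,\theta^\circ)>c$ on some sphere $|x|=\rho$. For large $k$ we still have $\Phi(0,\theta_k)<c$, and $\Phi(\cdot,\theta_k)>c$ on that sphere. Convexity gives $|x_k|<\rho$. ∎

**2.5. LEMMA.** *Assume (B). Let $\theta_k\to\theta^\circ$ in $\Theta$, $\lambda\in U(\theta^\circ)$, $\varepsilon>0$, and*

$$x_k\in F_K(\theta_k),\quad g(x_k,\theta_k)\le y_k,\quad f^0(x_k,\theta_k)<f^*-\lambda^Ty_k-\varepsilon|y_k|.\tag{2.4}$$

*Then $y_k\to0$, the sequence $\{x_k\}$ is bounded, and $(x^\circ,\theta^\circ)$ is optimal for each of its cluster points $x^\circ$.*

*Proof.* Suppose that $|y_k|\to\infty$ along a subsequence. Fix $a\in F_K(\theta^\circ)$ and $s>0$. Put $\tau_k=s/|y_k|$ and $w_k=(1-\tau_k)a+\tau_kx_k$. For large $k$, convexity gives
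$$\begin{aligned}
f^0(w_k,\theta_k)&\le(1-\tau_k)f^0(a,\theta_k)+\tau_kf^*-\tau_k\lambda^Ty_k-\varepsilon s,\\
g(w_k,\theta_k)&\le(1-\tau_k)g(a,\theta_k)+\tau_ky_k,\\
f^i(w_k,\theta_k)&\le(1-\tau_k)f^i(a,\theta_k),\qquad i\in K.
\end{aligned}$$
The right-hand sides are bounded, so $\{w_k\}$ has a cluster point $w$ by Lemma 2.4. The third line gives $w\in F_K(\theta^\circ)$. Since $\lambda\in U(\theta^\circ)$, the first two give
$$f^*\le L(w,\theta^\circ,\lambda)\le L(a,\theta^\circ,\lambda)-\varepsilon s .$$
This is false for large $s$.

Hence $\{y_k\}$ is bounded, and so is $\{x_k\}$ by Lemma 2.4. Every cluster point $(x^\circ,y^\circ)$ satisfies $x^\circ\in F_K(\theta^\circ)$, $g(x^\circ,\theta^\circ)\le y^\circ$ and, by (2.2) and (2.4),
$$f^*-\lambda^Ty^\circ\le f^0(x^\circ,\theta^\circ)\le f^*-\lambda^Ty^\circ-\varepsilon|y^\circ|.$$
Therefore $y^\circ=0$ and $(x^\circ,\theta^\circ)$ is optimal. ∎

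*Proof of Theorem 2.2.* Statement (ii) means that a continuous multiplier function exists.

(Necessity of (i):) Let $\tilde u$ be such a function. By (2.2),
$$v(y,\theta)\ge f^*-\tilde u(\theta^\circ)^Ty-|\tilde u(\theta)-\tilde u(\theta^\circ)|\,|y| .$$
So $\tilde u(\theta^\circ)$ is stable at every $\theta^\circ\in\Theta^*$.

(Sufficiency:) By Lemma 2.4, $\Theta^*$ is closed in $\Theta$. Let $\theta\in\Theta\setminus\Theta^*$. By (B), the infimum defining $v(y,\theta)$ is attained unless it is $+\infty$, and $v(\cdot,\theta)$ is proper and lower semicontinuous. In particular, $v(0,\theta)>f^*$. A closed proper convex function is the supremum of its affine minorants, so one of these exceeds $f^*$ at $0$. By (2.2), $U(\theta)\ne\varnothing$.

Next, a stable multiplier $\lambda$ at $\theta^\circ\in\Theta^*$ belongs to $U(\theta^\circ)$. Indeed, the convex function $h(y)=v(y,\theta^\circ)-f^*+\lambda^Ty$ vanishes at $0$. Thus $h(y)\ge h(ty)/t\ge-\varepsilon|y|$ for small $t>0$, and $\varepsilon$ is arbitrary.

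We claim that

$$\operatorname{dist}(\lambda,U(\theta))\to0\quad\text{as }\theta\to\theta^\circ\text{ in }\Theta\tag{2.5}$$

in each of two cases: when $\theta^\circ\notin\Theta^*$ and $\lambda\in U(\theta^\circ)$, and when $\theta^\circ\in\Theta^*$ and $\lambda$ is stable at $\theta^\circ$. If (2.5) fails, Lemma 2.3 gives $\varepsilon>0$ and sequences satisfying (2.4) with $\theta_k\to\theta^\circ$. Lemma 2.5 shows that $\theta^\circ\in\Theta^*$, which excludes the first case. It also shows that $y_k\to0$, which contradicts stability in the second case.

Now take $\lambda(\cdot)$ as in (i). Define $\Gamma(\theta)=\{\lambda(\theta)\}$ on $\Theta^*$ and $\Gamma(\theta)=U(\theta)$ on $\Theta\setminus\Theta^*$. By (2.5), closedness of $\Theta^*$ and continuity of $\lambda(\cdot)$, the mapping $\Gamma$ is lower semicontinuous.

Michael's theorem [7] states that a lower semicontinuous mapping on a metric space, with nonempty closed convex values in a Banach space, has a continuous selection. Such a selection of $\Gamma$ is a multiplier function extending $\lambda(\cdot)$. The same theorem, applied to $U$ on $\Theta\setminus\Theta^*$, gives the last assertion without using (i). ∎

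When $\Theta^*$ is finite, the criterion is a familiar first-order property. Recall that $\xi$ is a *Fréchet subgradient* of $h$ at $0$ if $h(y)\ge h(0)+\xi^Ty-o(|y|)$.

**2.6. COROLLARY.** *Assume (B), with $\Theta$ closed and $\Theta^*$ nonempty and finite. Around each $\theta^\circ\in\Theta^*$ choose a closed ball $V$ containing no other optimal parameter, and put $v_V(y)=\inf_{\theta\in V\cap\Theta}v(y,\theta)$. Then (ii) holds if, and only if, each $v_V$ has a Fréchet subgradient at $0$.*

*Proof.* We have $v_V(0)=f^*$. If $-\lambda$ is a Fréchet subgradient, then $\lambda$ is clearly stable at $\theta^\circ$. If it is not one, then (2.4) holds for some $\varepsilon>0$ and sequences with $y_k\to0$ and $\theta_k\in V\cap\Theta$. By Lemma 2.4, a subsequence of $(x_k,\theta_k)$ converges to an optimal solution. Its parameter must be $\theta^\circ$, so $\lambda$ is not stable at $\theta^\circ$. ∎

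For the Lagrangian of [13], condition (B) makes cooperation unnecessary outside $\Theta^*$.

**2.7. COROLLARY.** *Let $z^*$ be optimal, $K=\mathcal P^=(\theta^*)$ and $\Theta=\mathcal F$, and assume (B). Suppose that $\mathcal P^=(\theta)\subset K$ for every $\theta\in\Theta^*$, as is the case when $\Theta^*=\{\theta^*\}$. Then (2.1) holds with a function $\tilde u$ that is continuous outside $\Theta^*$.*

*Proof.* By Theorem 2.2 it suffices to show that $U(\theta)\neq\varnothing$ on $\Theta^*$. For each $i\in I$, some point of $F(\theta)$ has $f^i<0$. The average of these points has $g<0$. So $0$ is interior to the domain of $v(\cdot,\theta)$, and $f^*\le v(0,\theta)<\infty$. Hence $v(\cdot,\theta)$ has a subgradient at $0$, and (2.2) applies. ∎

This last argument works without (B) at every $\theta\in\mathcal F$ with $\mathcal P^=(\theta)\subset K$. It recovers what the proof in [13] establishes.

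## 3. ALMOST EVERY RIGHT-HAND SIDE

From now on $K=\varnothing$, so all constraints enter the Lagrangian and $F_K(\theta)=R^n$. This form of (2.1) implies the others, because deleting the terms indexed by a set $K$ cannot decrease $L$ on $F_K(\theta)$.

For $b\in R^m$, let $(P_b)$ be the program with constraints $f^i(z)-b_i\le0$. Let $\varphi(b)$ be its optimal value and $\mathcal F_b$ its set of feasible parameters. Condition (B) does not depend on $b$.

**3.1. THEOREM.** *There is a set $E\subset R^m$ of Lebesgue measure zero with the following property. If $b\notin E$ and $(P_b)$ has an optimal solution, then $\varphi$ is differentiable at $b$, and the following hold for $(P_b)$.*

(a) *Take $\Theta=\mathcal F_b$. A feasible $z^*$ is globally optimal if, and only if, (2.1) holds with a function $\tilde u$ that, at every optimal parameter, is continuous and equals $-\nabla\varphi(b)$.*

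(b) *If (B) holds on a set $\Theta\supset\mathcal F_b$, the same is true on $\Theta$ with $\tilde u$ continuous everywhere.*

*Proof.* A real function on $R^m$ that is nonincreasing in each variable is Fréchet differentiable almost everywhere [3]. Apply this to the truncations $\max\{-j,\min\{j,\varphi\}\}$, $j=1,2,\dots$, and let $E$ be the union of the exceptional sets. Let $b\notin E$ and $|\varphi(b)|<j$. The $j$-th truncation is continuous at $b$, so it coincides with $\varphi$ near $b$. Hence $\varphi$ is differentiable at $b$.

Translate so that $b=0$. Put $\lambda=-\nabla\varphi(0)$ and $h_\theta(y)=v(y,\theta)-f^*+\lambda^Ty$. Since $v(y,\theta)\ge\varphi(y)$, for each $\varepsilon>0$ there is $\delta>0$ such that

$$h_\theta(y)\ge-\varepsilon|y|\quad\text{for all }\theta\text{ and all }|y|\le\delta.\tag{3.1}$$

Thus the constant $\lambda$ is stable at every optimal parameter, and (b) follows from Theorem 2.2.

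For (a), suppose that $h_\theta(y^\circ)\le\eta$ for some $|y^\circ|\le\delta/2$ and $\eta\ge0$. If $|y|>\delta$, choose $t\in(0,1)$ so that $y'=y^\circ+t(y-y^\circ)$ has norm $\delta$. Then $t\ge\delta/(4|y|)$, and convexity gives
$$-\varepsilon\delta\le h_\theta(y')\le\eta+t\,h_\theta(y).$$
Together with (3.1), this yields $h_\theta(y)\ge-4(\varepsilon+\eta/\delta)|y|$ for all $y$. By Lemma 2.3,

$$\operatorname{dist}(\lambda,U(\theta))\le4(\varepsilon+\eta/\delta).\tag{3.2}$$

For $\theta\in\mathcal F$ we may take $y^\circ=0$ and $\eta=v(0,\theta)-f^*$. So $U(\theta)\neq\varnothing$. Let $\tilde u(\theta)$ be the point of $U(\theta)$ nearest to $\lambda$.

Finally, let $(x^\circ,\theta^\circ)$ be optimal, and take for $y^\circ$ the positive part of $g(x^\circ,\theta)$. For $\theta$ near $\theta^\circ$ we have $|y^\circ|\le\delta/2$ and
$$h_\theta(y^\circ)\le f^0(x^\circ,\theta)-f^*+\lambda^Ty^\circ\le\varepsilon\delta .$$
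By (3.2), $|\tilde u(\theta)-\lambda|\le8\varepsilon$ for these $\theta$, including $\theta^\circ$. Since $\varepsilon$ is arbitrary, (a) follows. ∎

**REMARK.** The theorem does not follow from a generic Slater condition for $(P,\theta^*)$. In the program Min $\theta$ s.t. $x^2-\theta\le b$, that condition fails at the optimal parameter for every $b$.

## 4. IMPORTANCE OF THE ASSUMPTIONS

Condition (i) of Theorem 2.2 can fail even when the optimal solution is unique and Slater's condition holds at every parameter. The construction is of a type known from second-order optimality theory, e.g., [1].

**4.1. EXAMPLE.** Let $a_1,a_2,a_3\in R^2$ be unit vectors at mutual angles of $120^\circ$. Put $q_i(\theta)=(a_i^T\theta)^2-\frac23|\theta|^2$ and consider
$$\operatorname{Min}\ x\quad\text{s.t.}\quad q_i(\theta)-x\le0,\quad i=1,2,3.$$
Condition (B) holds. Since $\max_iq_i(\theta)\ge|\theta|^2/12$, the origin is the only optimal solution. A multiplier function satisfies $\sum\tilde u_i(\theta)=1$ and $\sum\tilde u_i(\theta)q_i(\theta)\ge0$. Continuity at $0$ would make the form $\sum\tilde u_i(0)q_i$ positive semidefinite, but its trace is $-1/3$.

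Condition (B) cannot be omitted from Theorem 3.1(b).

**4.2. EXAMPLE.** For $b>0$ consider
$$\operatorname{Min}\ (2|\theta|+\theta)x+(\theta-3)^2\quad\text{s.t.}\quad-|\theta|x\le b .$$
Here $\mathcal F_b=R$ and $(-b/3,3)$ is optimal. The Lagrangian is affine in $x$, so its slope must vanish. This forces $\tilde u(\theta)=3$ for $\theta>0$ and $\tilde u(\theta)=1$ for $\theta<0$. No $b>0$ admits a continuous multiplier function.

For one constraint, the exceptional set in Theorem 3.1(b) can contain any prescribed null set.

**4.3. EXAMPLE.** Let $E_0\subset R$ be null. Choose open sets $G_j\supset E_0$ of measure at most $2^{-j}$, and put $h(t)=\sum_j\operatorname{meas}(G_j\cap(-\infty,t))$. This function is continuous and nondecreasing, with $h'=+\infty$ on $E_0$. The program
$$\operatorname{Min}\ x^2-h(\theta)\quad\text{s.t.}\quad\theta\le b$$
satisfies (B) on $\Theta=R$ and has the optimal solution $(0,b)$. For $\theta>b$, a multiplier function must satisfy $\tilde u(\theta)\ge(h(\theta)-h(b))/(\theta-b)$. It is therefore unbounded near $b$ whenever $b\in E_0$.

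## 5. CONNECTIONS WITH SMOOTH OPTIMIZATION

Call an optimal solution *regular* if the gradients of its active constraints, taken with respect to the whole variable $z$, are linearly independent. It then has a unique Karush–Kuhn–Tucker (KKT) multiplier for (P). The solution in Example 1.2 is regular, although Slater's condition for $(P,\theta^*)$ and lower semicontinuity both fail there.

**5.1. COROLLARY.** *Let the functions be $C^1$, let (B) hold on $\Theta=R^p$, and suppose that optimal solutions exist and are all regular. Then statement (ii) of Theorem 2.2 holds if, and only if, optimal solutions with the same $\theta$ have the same KKT multiplier. In particular, it holds if $(P,\theta)$ has a unique solution for every $\theta\in\Theta^*$.*

*Proof.* (Necessity:) Let $\tilde u$ be a continuous multiplier function, $z^\circ=(x^\circ,\theta^\circ)$ an optimal solution, and $A$ its active set. The vector $\lambda=\tilde u(\theta^\circ)$ vanishes outside $A$. Near $z^\circ$,
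$$L(z^\circ,\lambda)=f^*\le f^0(z)+\sum_{i\in A}\tilde u_i(\theta)f^i(z)=L(z,\lambda)+o(|z-z^\circ|).$$
Hence $\nabla_zL(z^\circ,\lambda)=0$. So $\tilde u(\theta^\circ)$ is the KKT multiplier at $z^\circ$.

(Sufficiency:) Let $\lambda(\theta)$, $\theta\in\Theta^*$, be the common multiplier. If $\theta_k\to\theta^\circ$ in $\Theta^*$, the corresponding optimal solutions are bounded by Lemma 2.4. Along any convergent subsequence, regularity of the limit gives $\lambda(\theta_k)\to\lambda(\theta^\circ)$. Thus $\lambda(\cdot)$ is continuous.

By convexity in $x$, $\lambda=\lambda(\theta^\circ)$ lies in $U(\theta^\circ)$. Suppose that it is not stable. Then there are sequences satisfying (2.4) with $\theta_k\to\theta^\circ$ and $y_k\to0$. By Lemma 2.5 we may assume that $z_k=(x_k,\theta_k)$ converges to an optimal $z^\circ$, with active set $A$.

The map $g_A=(f^i)_{i\in A}$ is a submersion at $z^\circ$. So there are points $z_k'$ with
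$$g_A(z'_k)=g_A(z_k)-(y_k)_A,\qquad|z'_k-z_k|=O(|y_k|).$$
They are feasible for large $k$. Since $\nabla_zL(z^\circ,\lambda)=0$, we have $L(z_k',\lambda)-L(z_k,\lambda)=o(|y_k|)$. As $\lambda$ vanishes outside $A$, this gives
$$f^*\le f^0(z_k')=f^0(z_k)+\lambda^Ty_k+o(|y_k|),$$
contradicting (2.4). Theorem 2.2 now applies. ∎

**5.2. THEOREM.** *Let the functions be $C^{k+1}$, $1\le k\le\infty$. Let the feasible set be nonempty and contained in $X\times\Theta$, where $X$ is compact and convex and $\Theta$ is compact. Assume that every optimal solution $z^\circ$ is regular, that its KKT multiplier $\lambda$ is positive on its active set $A$, and that*

$$d^T\nabla^2_{xx}L(z^\circ,\lambda)\,d>0\quad\text{whenever }d\ne0\text{ and }\nabla_xf^i(z^\circ)^Td=0,\ i\in A.\tag{5.1}$$

*Then a feasible $z^*$ is globally optimal if, and only if, (2.1) holds on $X\times\Theta$ with a function $\tilde u$ of class $C^k$. If, in addition, the functions are analytic and there are finitely many optimal solutions, then $\tilde u$ can be chosen polynomial.*

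The main step removes $x$ from a multiplier that depends on all variables. It uses the multiplier shift of the Hestenes–Powell method.

**5.3. LEMMA.** *Let the functions be $C^{k+1}$ and let $z^\circ=(x^\circ,\theta^\circ)$ be optimal. Let $\mu(z)\ge0$ be a $C^k$ function with $L(z,\mu(z))\ge f^*$ near $z^\circ$. Suppose that (5.1) holds for $\lambda=\mu(z^\circ)$ and $A=\{i:\lambda_i>0\}$. Then there are $r>0$ and $C^k$ functions $\bar x(\theta)$ and $\hat u(\theta)\ge0$, defined near $\theta^\circ$, such that $\bar x(\theta^\circ)=x^\circ$ and*

$$\min_{x\in R^n}L(x,\theta,\hat u(\theta))=L(\bar z,\mu(\bar z))+r|g_A(\bar z)|^2,\qquad\bar z=(\bar x(\theta),\theta).\tag{5.2}$$

*They are analytic if $\mu$ and the data are analytic.*

*Proof.* Feasibility of $z^\circ$ and $L(z^\circ,\lambda)\ge f^*$ give $g_A(z^\circ)=0$. So $z^\circ$ is a local minimizer of $L(z,\mu(z))$. For $i\notin A$ it also minimizes $\mu_i$, whence $\nabla\mu_i(z^\circ)=0$. Differentiating $L(z,\mu(z))$ now gives $\nabla_zL(z^\circ,\lambda)=0$.

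Put $u_i=\mu_i+rf^i$ for $i\in A$ and $u_i=\mu_i$ otherwise. For fixed $r$, these functions are nonnegative near $z^\circ$. The $C^k$ map
$$G(z)=\nabla_xf^0(z)+\sum_iu_i(z)\nabla_xf^i(z)$$
vanishes at $z^\circ$. Let $H=\nabla^2_{xx}L(z^\circ,\lambda)$, and let $J$ and $M$ be the $x$-Jacobians of $g_A$ and $\mu_A$ at $z^\circ$. Then
$$d^T\partial_xG(z^\circ)\,d=d^THd+(Jd)^TMd+r|Jd|^2 .$$
By (5.1), the sum of the first two terms is positive at unit vectors with $Jd=0$. By compactness of the unit sphere, the whole expression is positive at all unit vectors once $r$ is large. Fix such an $r$, so that $\partial_xG(z^\circ)$ is invertible.

The implicit function theorem gives $\bar x(\theta)$ with $G(\bar z)=0$. Put $\hat u(\theta)=u(\bar z)$. Then $\bar x(\theta)$ is a stationary point of the convex function $L(\cdot,\theta,\hat u(\theta))$, hence a global minimizer. Evaluating the function there gives (5.2). ∎

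*Proof of Theorem 5.2.* Sufficiency follows as in Section 2, because $X\times\Theta$ contains the feasible set. For necessity we construct local multipliers and combine them.

*Optimal parameters.* Let $z^\circ$ be optimal. By regularity, $y=g_A(z)$ can be completed to local coordinates $(y,w)$, as smooth as the data. Let them range over a ball centred at $0$, the image of $z^\circ$, on which the inactive constraints stay negative. Write $f^0=\psi(y,w)$. Points with $y=0$ are feasible, so $\psi(0,w)\ge f^*=\psi(0,0)$. Define
$$\mu_A(z)=-\int_0^1\nabla_y\psi(ty,w)\,dt,\qquad\mu_i=0\quad(i\notin A).$$
Since $\nabla_w\psi(0,0)=0$, the vector $\mu(z^\circ)$ is the KKT multiplier. So $\mu_A>0$ near $z^\circ$. Moreover, $L(z,\mu(z))=\psi(0,w)\ge f^*$. Lemma 5.3 gives $\hat u$ with

$$\sigma(\theta):=\min_xL(x,\theta,\hat u(\theta))-f^*=\psi(0,w(\bar z))-f^*+r|g_A(\bar z)|^2\ge0 .\tag{5.3}$$

If $\sigma(\theta)=0$, then $\bar z$ is optimal. Thus $\sigma>0$ outside $\Theta^*$.

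*Other parameters.* If $\theta^\circ\in\Theta\setminus\Theta^*$, the function $\max\{f^0-f^*,f^1,\dots,f^m\}$ is positive on $X\times\{\theta^\circ\}$. By the minimax theorem, some convex combination of these $m+1$ functions is positive there. Increase the weight of $f^0-f^*$ slightly and divide by it. This gives a constant $u\ge0$ with $L(x,\theta,u)>f^*$ for all $x\in X$ and all $\theta$ near $\theta^\circ$. Such a neighbourhood cannot meet $\Theta^*$.

*Gluing.* Cover $\Theta$ by finitely many of these neighbourhoods and combine the local multipliers by a $C^\infty$ partition of unity. Since $L$ is affine in $u$, we obtain a $C^k$ function $\tilde u\ge0$ for which the continuous function
$$s(\theta)=\min_{x\in X}L(x,\theta,\tilde u(\theta))-f^*$$
is nonnegative on $\Theta$ and positive on $\Theta\setminus\Theta^*$. This proves the first assertion.

*Polynomial multipliers.* Let the data be analytic and $\Theta^*=\{\theta_1,\dots,\theta_l\}$. In the cover, use one neighbourhood for each $\theta_j$, containing no other optimal parameter. Then $\tilde u$ is $C^\infty$ and agrees near $\theta_j$ with the local multiplier $\hat u$. There $s\ge\sigma$, where $\sigma$ from (5.3) is analytic and has an isolated zero at $\theta_j$.

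By the Łojasiewicz inequality [6], a nonnegative analytic function dominates, near an isolated zero, a positive multiple of a power of the distance to that zero. Hence there are an integer $\nu\geq1$ and $c>0$ such that
$$s(\theta)\ge c\,\omega(\theta)\ \text{ on }\Theta,\qquad\omega(\theta)=\prod_j|\theta-\theta_j|^{2\nu}.$$

Let $T$ be a polynomial map with the same Taylor expansion of order $2\nu$ as $\tilde u$ at every $\theta_j$. Then $h=(\tilde u-T)/\omega$ extends continuously to $\Theta$. Given $\eta>0$, the Weierstrass theorem provides a polynomial map $Q$ with $h_i\le Q_i\le h_i+\eta$ on $\Theta$. The polynomial map $\pi=T+\omega Q$ satisfies $\tilde u_i\le\pi_i\le\tilde u_i+\eta\omega$, so it is nonnegative on $\Theta$. On $X\times\Theta$,
$$L(x,\theta,\pi(\theta))-f^*\ge\omega(\theta)\Big(c-\eta\max_{X\times\Theta}\sum_{i\in\mathcal P}|f^i|\Big),$$
which is nonnegative for small $\eta$. ∎

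**5.4. COROLLARY.** *Let the functions be analytic. For almost every $(a,b)\in R^{n+p}\times R^m$, the program*
$$\operatorname{Min}\ f^0(z)-a^Tz\quad\text{s.t.}\quad f^i(z)\le b_i,\quad i\in\mathcal P,$$
*has the following property. If its feasible set is nonempty and lies in a set $X\times\Theta$ as in Theorem 5.2, then global optimality of a feasible point is equivalent to (2.1) on $X\times\Theta$ with a polynomial $\tilde u(\theta)$.*

*Proof.* Spingarn and Rockafellar [11] proved, for sufficiently smooth data and almost all $(a,b)$, that every local minimizer satisfies linear independence, strict complementarity and the second-order sufficient condition. The last condition implies (5.1), by taking directions $(d,0)$. It also makes the compact set of optimal solutions discrete, hence finite. Theorem 5.2 applies. ∎

Positivity of $\lambda$ on the active set cannot be omitted from Theorem 5.2.

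**5.5. EXAMPLE.**
$$\operatorname{Min}\ x^2+\theta_1^2+4\theta_1\theta_2+\theta_2^2\quad\text{s.t.}\quad-\theta_1\le0,\quad-\theta_2\le0,\quad|z|^2-1\le0 .$$
The origin is the only optimal solution. It is regular and satisfies (5.1), with $\lambda=0$. By Corollary 5.1, a continuous multiplier function exists.

Suppose that (2.1) held on a neighbourhood of the origin with $\tilde u$ differentiable at $0$. As in the proof of Corollary 5.1, $\tilde u(0)=0$. Nonnegativity then gives $\tilde u(\theta)=o(|\theta|)$. At $x=0$, $\theta=(t,-t)$, the Lagrangian is at most $-2t^2+o(t^2)$, which is negative for small $t\neq0$. This contradicts (2.1).
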